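\documentclass[a4paper,11pt]{article}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\kmed}{$k$-$\mathsf{median}$\xspace}
\newcommand{\kmean}{$k$-$\mathsf{means}$\xspace}
\newcommand{\NP}{$\mathsf{NP}$\xspace}
\newcommand{\dtw}{\mathrm{dtw}_q}
\newcommand{\dF}{\mathrm{d_F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Square-Root Approximation Threshold for\\
Clustering under Dynamic Time Warping}}
\author{Claude}
\date{Autonomous unpublished manuscript}

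\begin{document}
\maketitle

\begin{abstract}
Dynamic time warping (DTW) is a standard way to compare time series, and \kmean under DTW is a standard way to cluster them. This is a \emph{continuous} problem: a center may be any time series, of any length.

Computing even one optimal center is known to be \NP-hard. However, an approximation scheme had not been ruled out, while the best known polynomial-time guarantee was linear in the length of the series. We determine the right exponent as a function of the input size. For $n$ series of length at most $m$ and every $\eps>0$, we prove the following for both \kmean and \kmed under DTW.
\begin{itemize}
\item Approximation within $(nm)^{1/2-\eps}$ is \NP-hard, for every fixed $k\ge1$ and for real-valued series.
\item An $O(\sqrt{nm})$-approximation can be computed in polynomial time, for $k$ given in the input and for series over any metric space.
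\item If the input also bounds the length of the centers, then approximation within $(nm)^{1-\eps}$ is \NP-hard already for $k=1$. This matches a simple $O(m)$-approximation.
\end{itemize}
The hard instances consist of few long series, so these bounds are tight as functions of $nm$; we do not determine the full trade-off between $n$ and $m$. We also show that under the discrete Fr\'echet distance, the bottleneck version of DTW, the best factors for every fixed $k\ge1$ are $2$ for \kmed and $4$ for \kmean, unless $\mathsf P=\mathsf{NP}$.
\end{abstract}

\section{Introduction}

A center-based clustering summarizes a data set by $k$ representatives. In the \emph{discrete} version of the problem, the representatives come from a list supplied with the input. In the \emph{continuous} version, the algorithm has to construct them. Cohen-Addad, Karthik and Lee~\cite{CKL21} showed that this freedom has a computational price. The discrete problems are solved exactly by enumeration when $k$ is constant, yet continuous \kmed and \kmean in $\ell_\infty$ are \NP-hard to approximate within $2-\eps$ and $4-\eps$ for $k=4$. In a metric space the price cannot be larger than this, because the input points are themselves good centers up to the factors $2$ and $4$. See~\cite{CNS22} for algorithms that treat the continuous problems directly.

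For time series, the dissimilarity used in practice is often not a metric. \emph{Dynamic time warping}~\cite{SC78} traverses two series at independent speeds and adds up the distances, or the squared distances, between the points that are visited together. Heuristics for averaging series under DTW, such as DTW barycenter averaging~\cite{PKG11}, supply the centroid step of \kmean for time series. Here the input series can be very poor centers. The series $(0,1,\dots,1,0)$ and $(0,-1,\dots,-1,0)$ of length $m$ are at DTW distance at least $m-2$ from each other, but each is at distance $1$ from $(0,1,0,-1,0)$. So constructing centers is the main part of the problem.

Little is known about how well this can be done. An optimal mean can be found in time exponential in the number of series~\cite{BFF19}. Bulteau, Froese and Niedermeier~\cite{BFN20} proved that the exact problem is \NP-hard. Buchin, Driemel and Struijs~\cite{BDS20} extended this to other variants of DTW and to the Fr\'echet distance, and they left open whether any constant factor larger than $1$ is hard. On the algorithmic side, good approximations are known when the center is restricted to constant length~\cite{BDGPR22}. For unrestricted centers we know of no polynomial-time guarantee better than the factor $O(m)$ given by the relaxed triangle inequality of DTW~\cite{Lem09}, where $m$ is the length of the series. This leaves the following question.

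\begin{center}
\textit{How well can continuous \kmean and \kmed under\\ dynamic time warping be approximated in polynomial time?}
\end{center}

\paragraph{Technical Barriers.}
Repeating a point in an input series gives it a large weight, and this forces a good center to visit it. Such constraints are monotone. The center can always satisfy one more of them by growing slightly, and it then pays only for the added points. A reduction that uses only these constraints is a covering problem, and its gap has to come from the problem we start with. To create a large gap from an exact problem, we also need constraints that \emph{forbid} a visit. That requires a large weight inside the center, which the reduction does not get to write.

For algorithms, the difficulty is the failure of the triangle inequality. One can pass to the shortest-path closure of DTW, as in~\cite{CKPR24}, and cluster in the resulting metric. But the example above shows that any method that then outputs input series loses a factor $\Omega(m)$.

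\subsection{Our Results}

We show that the answer is the square root of the input size. Throughout, the input consists of $n$ series of length at most $m$. Table~\ref{table} summarizes the results.

\begin{table}[H]
\begin{center}\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
 & DTW & DTW, bounded centers & Discrete Fr\'echet, fixed $k$\\ \hline\hline
Hardness, previous & \multicolumn{3}{c|}{no constant factor was known~\cite{BFN20,BDS20}}\\ \hline
Hardness, this paper & $(nm)^{1/2-\eps}$ & $(nm)^{1-\eps}$ & $2-\eps$ \ / \ $4-\eps$\\ \hline
Algorithms, folklore & $O(m)$ & $O(m)$ & $2$ \ / \ $4$\\ \hline
Algorithms, this paper & $O(\min\{m,\sqrt{nm}\})$ & & \\ \hline
\end{tabular}
\end{center}
\caption{Approximability of continuous clustering of time series. Where two factors appear, the first is for \kmed and the second is for \kmean. In the middle column, the bound on the length of the centers is part of the input.}\label{table}
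\end{table}

\subsubsection{Inapproximability Results under Dynamic Time Warping}

\begin{theorem}[Informal statement of Theorems~\ref{thm:one} and~\ref{thm:many}]\label{thm:introhard}
For every $\eps>0$ and every fixed $k\ge1$, it is \NP-hard to approximate \kmean or \kmed of real-valued series under DTW within a factor $(nm)^{1/2-\eps}$. This remains true if the algorithm may use any constant number of additional centers. For $k=1$ and no additional centers, it holds for inputs that take only eight distinct values.
\end{theorem}

This answers the question of~\cite{BDS20} for DTW. The proof does not use the PCP theorem. Its main device is a \emph{comb}: a stretch that oscillates $M$ times with tiny amplitude around a fixed level, with every point repeated $M$ times. A center that does not reproduce most of the oscillations pays $\Omega(M^2)$. Hence a good center has $\Omega(M)$ points near this level, which is the weight we wanted to plant in it. Another input series can absorb these points at cost $O(M)$ if it is at the same level at the right moment. Otherwise it pays $\Omega(M^2)$. Series of length about $M^2$ therefore give a gap of about $M$.

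Shortest common supersequence is also the starting point of the reductions in~\cite{BDG19,BDS20}. The use of repeated points as weights and of two auxiliary series that limit the center follows~\cite{BDS20}. What is new is the comb, which makes a violation of those limits expensive.

\subsubsection{A Matching Approximation Algorithm}

\begin{theorem}[Informal statement of Theorem~\ref{thm:alg}]\label{thm:introalg}
For series over any metric space, and with $k$ part of the input, \kmean and \kmed under DTW admit a polynomial-time $O(\min\{m,\sqrt{nm}\})$-approximation.
\end{theorem}

The algorithm first forms clusters in a shortest-path closure of DTW, in which paths may pass through averages of pairs of inputs. The key step is Lemma~\ref{lem:few}. It says that if two series are close in this closure, then their large discrepancies are confined to a few nearly constant stretches, however many steps the path has. We simplify one series in each cluster and insert one point for each such stretch of the other series. With about $r$ insertions per series, the remaining discrepancies cost a factor $m/r$ and the insertions cost a factor $nr$. These balance at $\sqrt{nm}$. The greedy simplification that we use is standard; see~\cite{DHW12,Kus19}.

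Together, the two theorems show that $1/2$ is the best possible exponent of $nm$ unless $\mathsf P=\mathsf{NP}$. Our hard instances have $n\le m^{\eps}$. If the guarantee is measured in $m$ alone and $n$ is unrestricted, the best exponent lies between $1/2$ and $1$, and we do not determine it.

\subsubsection{Results for Bounded Centers and for the Fr\'echet Distance}

It is common to require that the centers have at most $\ell$ points~\cite{BDGPR22,CKPR24}. When $\ell$ is part of the input, this raises the exponent from $1/2$ to $1$. If instead the sum in DTW is replaced by a maximum, we obtain the discrete Fr\'echet distance. It satisfies the triangle inequality, and the factors $2$ and $4$ of~\cite{CKL21} reappear, now for a single center.

\begin{theorem}[Informal statement of Theorems~\ref{thm:short} and~\ref{thm:frechet}]\label{thm:introvar}
Let $\eps>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm for real-valued series approximates:
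\begin{itemize}
\item \kmean or \kmed under DTW within $(nm)^{1-\eps}$, for $k=1$ and a length bound given in the input;
\item \kmed within $2-\eps$, or \kmean within $4-\eps$, under the discrete Fr\'echet distance, for any fixed $k\ge1$.
\end{itemize}
\end{theorem}

\subsection{Organization of the Paper}
Section~\ref{sec:prelims} fixes notation and states the two results that we cite. Section~\ref{sec:sandwich} proves hardness of a problem on words, and Section~\ref{sec:hard} derives Theorem~\ref{thm:introhard} from it. Section~\ref{sec:alg} proves Theorem~\ref{thm:introalg}, and Section~\ref{sec:variants} proves Theorem~\ref{thm:introvar}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notations.}
A \emph{series} $x=(x_1,\dots,x_{|x|})$ is a nonempty sequence of points of a metric space with distance $\dist$. In all hardness results this space is the real line. A \emph{chain} between $x$ and $z$ is a subset of $[|x|]\times[|z|]$ that is totally ordered under the coordinatewise order. A \emph{warping path} is a chain in which every index of $x$ and every index of $z$ occurs. Equivalently, it goes from $(1,1)$ to $(|x|,|z|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. For $q\in\{1,2\}$, put
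\[
\cost(\pi)=\sum_{(i,t)\in\pi}\dist(x_i,z_t)^q,\qquad
\dtw(x,z)=\min_\pi\cost(\pi),\qquad
\dF(x,z)=\min_\pi\max_{(i,t)\in\pi}\dist(x_i,z_t),
\]
where $\pi$ ranges over all warping paths. The last quantity is the discrete Fr\'echet distance. Clearly,
\begin{equation}\label{eq:frechet}
\dF(x,z)^q\le\dtw(x,z)\le(|x|+|z|)\cdot\dF(x,z)^q.
\end{equation}

\paragraph{Clustering Objectives.}
The input is a list $\Po$ of $n$ series, the longest of which has length $m$. Distances between input points are rational numbers. The cost of a set $\C$ of series is
\[
\sum_{x\in\Po}\min_{z\in\C}\dtw(x,z).
\]
We seek a set $\C$ of at most $k$ series of small cost. The problem is \kmed for $q=1$ and \kmean for $q=2$. Unless stated otherwise, the centers may have any length and may use any points of the space. All statements below hold for both values of $q$.

\begin{fact}\label{fact:extend}
A nonempty chain can be extended to a warping path by adding at most one pair for each index that it misses.
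\end{fact}
\begin{proof}
Suppose that index $i$ of $x$ is missed. Take the last pair $(i',t)$ with $i'<i$, or the first pair of the chain if there is none, and add $(i,t)$. The result is a chain. Indices of $z$ are handled in the same way.
\end{proof}

\begin{fact}\label{fact:schedule}
Let $w^0,\dots,w^e$ be series, and let $\pi_a$ be a warping path between $w^{a-1}$ and $w^a$ for each $a\in[e]$. In polynomial time one can find nondecreasing maps $i_a:[T]\to[|w^a|]$, for $0\le a\le e$, such that $\{(i_{a-1}(s),i_a(s)):s\in[T]\}=\pi_a$ for every $a\in[e]$.
\end{fact}
\begin{proof}
For $e=1$, list the pairs of $\pi_1$ in order. Suppose that the maps have been found up to $w^{e-1}$. For each index $t$ of $w^{e-1}$, list the times $s$ with $i_{e-1}(s)=t$, and list the partners of $t$ in $\pi_e$. Both lists are nonempty. Pad the shorter one by repeating its last entry, and pair the two lists in order. Concatenating over $t$ gives the new maps, and $T$ grows by at most $|\pi_e|$.
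\end{proof}

We call such maps a \emph{schedule}. We write $w^a(s)$ for the point of $w^a$ with index $i_a(s)$, and say that this index is \emph{visited} at time $s$. The pairs $(i_0(s),i_e(s))$ form a warping path between $w^0$ and $w^e$. In particular, $\dF$ satisfies the triangle inequality.

\begin{theorem}[R\"aih\"a and Ukkonen~\cite{RU81}]\label{thm:scs}
Given binary words $w_1,\dots,w_h$ and an integer $L$, it is \NP-hard to decide whether they have a common supersequence of length at most $L$.
\end{theorem}

We may assume that $1\le|w_j|\le L\le\sum_{j'}|w_{j'}|$ for all $j$. A yes-instance has a common supersequence of length exactly $L$.

\begin{theorem}[\cite{JV01} for $q=1$, and~\cite{ANSW20} for $q=2$]\label{thm:discrete}
Given clients and candidate centers in a finite metric space, and an integer $k$, one can choose in polynomial time at most $k$ candidates that minimize, up to a constant factor, the sum of the $q$-th powers of the distances from the clients to their nearest chosen candidate.
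\end{theorem}

Distinct clients or candidates are allowed to be at distance zero.

\section{Hardness of Sandwiching a Word}\label{sec:sandwich}

In this section we rewrite the supersequence problem so that the length bound is expressed by containment. For words $u$ and $v$, write $u\preceq v$ if there is a nondecreasing map $\varphi$ from the positions of $u$ to the positions of $v$ with $v_{\varphi(i)}=u_i$ for all $i$. The map need not be injective. It is strictly increasing if consecutive letters of $u$ are always different.

Fix an instance $(w_1,\dots,w_h,L)$ of Theorem~\ref{thm:scs}. We use the alphabet $\{0,1,2,3\}$, with $2$ and $3$ as delimiters. For a binary word $w=b_1\cdots b_j$, let $\widehat w=2b_13\;2b_23\cdots2b_j3$. The \emph{lower words} are
\[
\widehat w_1,\ \dots,\ \widehat w_h\quad\text{and}\quad(23)^L,
\]
and the \emph{upper words} are $g_1=(2013)^L$ and $g_2=(2103)^L$. A word $v$ is a \emph{sandwich} if $u\preceq v\preceq g$ for every lower word $u$ and every upper word $g$.

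\begin{lemma}\label{lem:sandwich}
The words above have the following properties.
\begin{itemize}
\item \textbf{\emph{Completeness}}: A yes-instance has a sandwich of length $3L$.
\item \textbf{\emph{Soundness}}: A no-instance has no sandwich of any length.
\end{itemize}
\end{lemma}
\begin{proof}
If $w$ is a common supersequence of length $L$, then $\widehat w$ is a sandwich.

Conversely, let $v$ be a sandwich. Let $p_1<p_1'<\dots<p_L<p_L'$ be the positions of $v$ to which $(23)^L$ is mapped. Each upper word has exactly $2L$ delimiters. So the map from $v$ to either upper word sends $p_j$ and $p_j'$ to the first and last positions of its $j$-th period. It follows that every bit of $v$ lies in one of the factors $v[p_j,p_j']$. It also follows that each such factor is $\preceq2013$ and $\preceq2103$. Therefore the $j$-th factor consists of a run of $2$'s, a possibly empty run of a single bit $b_j$, and a run of $3$'s. If the middle run is empty, choose $b_j$ arbitrarily.

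Any two bits of $\widehat w_i$ have a delimiter between them, so they are mapped to different factors. Hence $b_1\cdots b_L$ is a common supersequence.
\end{proof}

\section{Inapproximability of \kmean and \kmed under DTW}\label{sec:hard}

In this section we prove Theorem~\ref{thm:introhard}. We begin with a single center.

\begin{theorem}[One center]\label{thm:one}
Let $\eps>0$. Given a number $\beta$ and a list $\Po$ of $n$ integer series of maximum length $m$ that take only eight distinct values, it is \NP-hard to distinguish the following cases.
\begin{itemize}
\item \textbf{\emph{Completeness}}: Some series $z$ has $\sum_{x\in\Po}\dtw(x,z)\le\beta$.
\item \textbf{\emph{Soundness}}: Every real-valued series $z$ has $\sum_{x\in\Po}\dtw(x,z)\ge(nm)^{1/2-\eps}\cdot\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
We start from the words of Section~\ref{sec:sandwich}. Let $A\ge4$ be an integer that we choose at the end, and let $M=A^q$.

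\paragraph{Construction.}
The letter $a\in\{0,1,2,3\}$ is represented by the level $Aa$. Its \emph{thin comb} is the series
\[
C(a)=(Aa,\ Aa+1,\ Aa,\ Aa+1,\ \dots,\ Aa,\ Aa+1)
\]
of length $2M$. Its \emph{thick comb} $C^*(a)$ is obtained by replacing every point of $C(a)$ with a \emph{run} of $M$ copies of that point. Thus $C^*(a)$ has $M$ periods, each consisting of two runs.

The list $\Po$ contains two \emph{guards} $G_1$ and $G_2$, obtained from $g_1$ and $g_2$ by replacing each letter $a$ with the single point $Aa$. For each lower word $u=u_1\cdots u_j$, it also contains the concatenation
\[
G_1\ C^*(u_1)\ G_1\ C^*(u_2)\ \cdots\ G_1\ C^*(u_j)\ G_1 .
\]
There are $n=h+3$ series, which we denote by $x^1,\dots,x^n$. A lower word has at most $3L$ letters. So every series has at most $4L(3L+1)\le16L^2$ points outside its thick combs, and
\begin{equation}\label{eq:length}
M^2\le m\le22L^2M^2 .
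\end{equation}

\paragraph{Completeness.}
Let $v$ be a sandwich of length $3L$, and let $z=C(v_1)\cdots C(v_{3L})$. For each input series, we first construct a chain that covers all of $z$.

For a guard $G_i$, use the map that shows $v\preceq g_i$. Pair all points of $C(v_t)$ with the image of position $t$, which has value $Av_t$. This costs $M$ for each letter of $v$.

For the series of a lower word $u$, use the map $\varphi$ that shows $u\preceq v$. It is strictly increasing. Pair the runs of $C^*(u_i)$ with the corresponding points of $C(v_{\varphi(i)})$, at cost zero. The other letters of $v$ form factors that lie before, between and after the images of $\varphi$. Each of these factors is $\preceq g_1$. So its thin combs can be paired with the copy of $G_1$ in the corresponding gap, again at cost $M$ for each letter.

In both cases the chain costs at most $3LM$ and misses at most $16L^2$ indices. Any pair costs at most $(4A)^q\le16M$. By Fact~\ref{fact:extend},
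\begin{equation}\label{eq:complete}
\dtw(x^j,z)\le300L^2M\qquad\text{for every }j\in[n].
\end{equation}

\paragraph{Soundness.}
We prove a slightly stronger statement, which will be used again for Theorem~\ref{thm:many}.

\begin{claim}\label{cl:sound}
Suppose that there is no sandwich. For each $j$, let $\bar x^j$ be obtained from $x^j$ by adding a prefix and a suffix, possibly empty, whose points lie outside the interval $(1-A,4A)$. Then every real-valued series $z$ satisfies $\sum_j\dtw(\bar x^j,z)\ge M^2/2^{q+1}$.
\end{claim}
\begin{proof}
Suppose that the sum is smaller, and fix optimal warping paths. Give an index $t$ of $z$ the \emph{label} $a\in\{0,1,2,3\}$ if $Aa-\frac12<z_t<Aa+\frac32$. An index has at most one label.

Call a run of a thick comb \emph{hit} if one of its points is paired with a point of $z$ at distance less than $\frac12$. A run that is not hit costs at least $M/2^q$. So fewer than $M/2$ runs are not hit, and every thick comb has more than $M/2$ periods in which both runs are hit. Fix a thick comb $C^*(a)$, and choose one hitting index of $z$ for each run in these periods. These indices are nondecreasing. Their values alternate between the disjoint intervals $(Aa-\frac12,Aa+\frac12)$ and $(Aa+\frac12,Aa+\frac32)$, so the indices are strictly increasing. Thus every thick comb $C^*(a)$ is paired with more than $M$ distinct indices of label $a$.

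Call an index of label $a$ \emph{spoiled} if the path of one of the two extended guards pairs it with a point of value other than $Aa$. Such a pair has distance at least $A-\frac32\ge A/2$, so it costs at least $M/2^q$. Hence fewer than $M/2$ indices are spoiled.

Let $v$ be the sequence of labels of the labeled indices that are not spoiled. Mapping each of these indices to one of its partners in a guard shows that $v\preceq g_1$ and $v\preceq g_2$. Every thick comb $C^*(a)$ is paired with an unspoiled index of label $a$. Choosing one such index for each thick comb shows that $u\preceq v$ for every lower word $u$. So $v$ is a sandwich, a contradiction.
\end{proof}

\paragraph{Parameters.}
Let $\beta=300nL^2M$. By Lemma~\ref{lem:sandwich} and Claim~\ref{cl:sound}, every center for a no-instance costs at least $M^2/8$. By~\eqref{eq:length} we have $\sqrt{nm}\le5\sqrt n\,LM$, and hence
\[
\frac{M^2/8}{\beta}=\frac{M}{2400\,nL^2}\ge\frac{\sqrt{nm}}{12000\,n^{3/2}L^3}.
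\]
Choose $A=(nL)^{O(1/\eps)}$ so that $M^{2\eps}\ge12000\,n^{3/2}L^3$. Since $nm\ge M^2$, the ratio is at least $(nm)^{1/2-\eps}$. The construction takes polynomial time.
\end{proof}

At the price of a ninth value, all series can be given the same length. Append a suitable nonempty run of the value $4A$ to each input, and append one such point to $z$ in the completeness case. Claim~\ref{cl:sound} covers this change.

\subsection{Allowing More Centers}

We next make the instance robust, so that every large subset of the input contains a full copy of it. We use a standard pairwise independent family. Let $p\ge n$ be a prime, and identify $\F_p$ with $\{0,\dots,p-1\}$. For $a,b,c\in\F_p$, define
\[
j_c(a,b)=1+\big(((a+bc)\bmod p)\bmod n\big)\in[n].
\]

\begin{lemma}\label{lem:pairwise}
If $R\subseteq\F_p^2$ and $|R|>2np$, then $\{j_c(a,b):(a,b)\in R\}=[n]$ for some $c\in\F_p$.
\end{lemma}
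\begin{proof}
Otherwise, choose for each $c$ a value $j_c^*$ that is not attained on $R$. For uniformly random $(a,b)$, the events $j_c(a,b)=j^*_c$ are pairwise independent. Each has probability at least $\lfloor p/n\rfloor/p\ge1/(2n)$. The number of events that occur has mean $\mu\ge p/(2n)$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $2n/p$. But it is zero on all of $R$, a contradiction.
\end{proof}

\begin{theorem}[One center against $K$ centers]\label{thm:many}
Let $\eps>0$ and $K\in\mathbb N$ be constants. Given a number $\beta$ and a list $\Po$ of $n$ integer series of maximum length $m$, it is \NP-hard to distinguish the following cases.
\begin{itemize}
\item \textbf{\emph{Completeness}}: Some single series has cost at most $\beta$.
\item \textbf{\emph{Soundness}}: Every set of at most $K$ real-valued series has cost at least $(nm)^{1/2-\eps}\cdot\beta$.
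\end{itemize}
\end{theorem}
\begin{proof}
Let $x^1,\dots,x^{n_0}$ be the series in the proof of Theorem~\ref{thm:one}, with $A$ still to be chosen. Let $p$ be a prime with $2Kn_0<p\le4Kn_0$. For each $(a,b)\in\F_p^2$, form one input series by concatenating $x^{j_c(a,b)}+4Ac$ for $c=0,\dots,p-1$. Here the maps $j_c$ take values in $[n_0]$, and adding a number to a series translates all its points. Then $n=p^2$ and $M^2\le m\le22pL^2M^2$.

\paragraph{Completeness.}
Concatenate the translates $z+4Ac$ of the center in~\eqref{eq:complete}. The total cost is at most $\beta=300p^3L^2M$.

\paragraph{Soundness.}
One of the centers is the nearest center for at least $p^2/K>2n_0p$ inputs. By Lemma~\ref{lem:pairwise}, there is a $c$ such that every $x^j+4Ac$ is the $c$-th piece of one of these inputs. After translation by $-4Ac$, the earlier pieces have values at most $1-A$ and the later pieces have values at least $4A$. So Claim~\ref{cl:sound} applies, and the cost is at least $M^2/8$.

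The ratio of the two costs is at least $\sqrt{nm}/(12000\,p^{9/2}L^3)$. This is at least $(nm)^{1/2-\eps}$ for a suitable $A=(pL)^{O(1/\eps)}$.
\end{proof}

\section{Approximability of \kmean and \kmed under DTW}\label{sec:alg}

In this section we show that the exponent $1/2$ is attained.

\begin{theorem}\label{thm:alg}
There is a polynomial-time algorithm with the following guarantee. Given $k$ and $n$ series of length at most $m$ over a metric space, it outputs at most $k$ series whose cost is $O(\min\{m,\sqrt{nm}\})$ times the cost of any set of at most $k$ series over that space. The output uses only points that occur in the input.
\end{theorem}

A \emph{route} from $x$ to $y$ is a sequence of series $x=w^0,w^1,\dots,w^e=y$, together with warping paths $\pi_a$ between $w^{a-1}$ and $w^a$. Its \emph{length} is $\sum_a\cost(\pi_a)^{1/q}$. We equip every route with a schedule from Fact~\ref{fact:schedule}. We first study what a short route says about its endpoints. We then use this to build a center for one cluster, and finally we find the clusters.

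\subsection{The Endpoints of a Short Route}

For $\delta>0$, define the \emph{$\delta$-leaders} of a series greedily. The first index is a leader. A later index is a leader if its point is at distance more than $\delta$ from the point of the previous leader. A \emph{$\delta$-block} consists of a leader and all indices after it and before the next leader. Given a route from $x$ to $y$, call a $\delta$-leader of $x$ or of $y$ \emph{bad} if $\dist(x(s),y(s))>\delta$ at the first time $s$ at which it is visited.

\begin{lemma}\label{lem:few}
Consider a route from $x$ to $y$ of length at most $H$.
\begin{enumerate}
\item At every time $s$, we have $\dist(x(s),y(s))\le H$.
\item For every $\delta>0$, each of $x$ and $y$ has at most $2(2H/\delta)^q$ bad $\delta$-leaders.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_a(s)=\dist(w^{a-1}(s),w^a(s))$. Then $e_a(s)\le\cost(\pi_a)^{1/q}$, and the first statement follows from the triangle inequality.

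By symmetry, it suffices to prove the second statement for $x$. If there is a bad leader, then $H>\delta$, so $(2H/\delta)^q\ge1$. We may therefore ignore the last leader of $x$ and show that the number $\nu$ of other bad leaders is at most $(2H/\delta)^q$.

Let $s_j$ be the first time at which the $j$-th of these bad leaders is visited. Let $s_j'$ be the first time at which the next leader, bad or not, is visited. Then $s_1<s_1'\le s_2<s_2'\le\cdots$. Define the $1$-Lipschitz functions
\[
\phi_j(u)=\max\{0,\ \delta-\dist(u,x(s_j))\}.
\]
To each series $w^a$ on the route, assign the vector $F^a\in\mathbb R^\nu$ with coordinates
\[
F^a_j=\phi_j(w^a(s_j))-\phi_j(w^a(s_j')).
\]
Both $x(s'_j)$ and $y(s_j)$ are at distance more than $\delta$ from $x(s_j)$. Hence $F^0_j=\delta$ and $F^e_j\le0$ for all $j$, which gives
\begin{equation}\label{eq:ends}
\|F^0-F^e\|_q\ge\delta\,\nu^{1/q}.
\end{equation}

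Now fix $a\in[e]$. If the schedule uses the same pair of $\pi_a$ at times $s_j$ and $s_j'$, then $F^{a-1}_j=F^a_j=0$. Let $J$ be the set of all other $j$. For $j\in J$, we have
\[
|F_j^{a-1}-F_j^a|\le e_a(s_j)+e_a(s_j').
\]
The schedule moves monotonically along $\pi_a$, and it advances strictly between $s_j$ and $s_j'$ for each $j\in J$. So the pairs used at the times $s_j$ with $j\in J$ are distinct, and the same holds for the times $s_j'$. Therefore $\|F^{a-1}-F^a\|_q\le2\cost(\pi_a)^{1/q}$. Summing over $a$ and using~\eqref{eq:ends} gives $\delta\nu^{1/q}\le2H$.
\end{proof}

\subsection{Building a Center}

\begin{lemma}\label{lem:patch}
Let $Q$ be a list of $n$ series and let $y$ be a series, all of length at most $m$. Suppose that for every $x\in Q$ we are given a rational number $H_x$ and a route from $x$ to $y$ of length at most $H_x$. Then one can compute in polynomial time a series $z$, made of points of these $n+1$ series, such that
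\[
\sum_{x\in Q}\dtw(x,z)=O\big(\min\{m,\sqrt{nm}\}\big)\cdot\sum_{x\in Q}H_x^q .
\]
\end{lemma}
\begin{proof}
Let $S=\sum_xH_x^q$. By Lemma~\ref{lem:few} and~\eqref{eq:frechet}, we have $\dtw(x,y)\le2mH_x^q$. So $z=y$ works if $n\ge m$ or $S=0$. Assume from now on that $n<m$ and $S>0$. Define $r$, $\delta$ and $\delta_x$ by
\[
r=\big\lceil\sqrt{m/n}\,\big\rceil,\qquad\delta^q=\frac{S}{nr},\qquad\delta_x^q=\delta^q+\frac{H_x^q}{r}.
\]
Then $nr\le2\sqrt{nm}\le2m$ and $\sum_x\delta_x^q=2S/r$. Split $y$ into its $\delta$-blocks, and split each $x\in Q$ into its $\delta_x$-blocks. For a block $Y$ of $y$, let $c_Y$ be the point of its leader.

\paragraph{Pairs of blocks.}
Fix $x\in Q$ and its route. Since $q\le2$, Lemma~\ref{lem:few} shows that $x$ has at most $8r$ bad $\delta_x$-leaders and that $y$ has at most $8H_x^q/\delta^q\le8nr$ bad $\delta$-leaders.

Say that a block $X$ of $x$ and a block $Y$ of $y$ \emph{meet} if they are visited at a common time. The pairs that meet form a warping path between the two sequences of blocks. Call such a pair \emph{far} if $\dist(x(s),y(s))>\delta_x$ at its first common time $s$. At that time, one of the two blocks is visited for the first time, necessarily at its leader. If the pair is far, then this leader is bad. Different pairs give different leaders, so there are at most $16nr$ far pairs. If $X$ and $Y$ meet, the triangle inequality through $x(s)$ and $y(s)$ shows that every $i\in X$ satisfies
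\begin{equation}\label{eq:block}
\dist(x_i,c_Y)\le
\begin{cases}
4\delta_x&\text{if $(X,Y)$ is not far,}\\
3\delta_x+H_x&\text{in any case.}
\end{cases}
\end{equation}
Let $f(X)$ be the first block of $y$ that meets $X$. The map $f$ is nondecreasing, and $(X,f(X))$ is far exactly when the leader of $X$ is bad.

\paragraph{Construction.}
The series $z$ is a concatenation of \emph{groups}, one for each block $Y$ of $y$, in order. The group of $Y$ starts with $c_Y$. We then go through the series $x\in Q$. For each of them, we go in order through its blocks $X$ that have a bad leader and satisfy $f(X)=Y$. For each such block we append two points: the point of its leader, and another copy of $c_Y$.

At most $16nr$ points are appended in total, so $|z|\le33m$. For an index $t$ in the group of $Y$, let $\gamma_t=\dist(z_t,c_Y)$. This is zero unless $z_t$ comes from a bad leader of some $x$. In that case $\delta\le\delta_x<H_x$, and so $\gamma_t\le H_x+\delta\le2H_x$. Hence
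\begin{equation}\label{eq:gamma}
\sum_t\gamma_t^q\le\sum_{x\in Q}8r\,(2H_x)^q\le32rS .
\end{equation}

\paragraph{Covering the indices of $x$.}
Fix $x\in Q$. We assign an index $g(X)$ in the group of $f(X)$ to each block $X$ of $x$. If the leader of $X$ is bad, then $g(X)$ is the appended copy of this leader. Otherwise, consider the last block before $X$ whose leader was appended to the same group, and let $g(X)$ be the copy of $c_{f(X)}$ that follows that leader. If there is no such block, let $g(X)$ be the first index of the group.

The map $g$ is nondecreasing. Pair every $i\in X$ with $g(X)$. These pairs form a chain, and by~\eqref{eq:block} each of them has distance at most $4\delta_x$.

\paragraph{Covering the indices of $z$.}
Let $t$ be an index outside the image of $g$, and suppose that it lies in the group of $Y$. Let $X$ be the last block with $g(X)<t$, and let $X'$ be the first block with $g(X')>t$. At least one of them exists. If both exist, they are consecutive.
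\begin{itemize}
\item If $X'$ exists and $f(X')=Y$, pair $t$ with the first index of $X'$. This case always applies when $X$ does not exist.
\item Otherwise, pair $t$ with the last index of $X$. Here $Y$ is not before $f(X)$, and $Y$ is strictly before $f(X')$ if $X'$ exists. Hence $X$ meets $Y$.
\end{itemize}
Among the indices between $g(X)$ and $g(X')$, those of the first kind come last. So all the chosen pairs form a chain, and hence a warping path.

In both cases, $t$ is paired with an index of a block that meets $Y$. By~\eqref{eq:block}, the distance of this pair is at most $4\delta_x+\gamma_t$, plus an additional $H_x$ if $Y$ belongs to a far pair. The additional term occurs for at most $32nr$ indices $t$. Indeed, at most $16nr$ groups belong to far pairs, and at most $16nr$ indices are not the first in their group.

\paragraph{Total cost.}
We use $(a+b+c)^q\le3(a^q+b^q+c^q)$ and~\eqref{eq:gamma} to get
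\[
\dtw(x,z)\le m(4\delta_x)^q+3\Big(33m(4\delta_x)^q+32rS+32nrH_x^q\Big).
\]
The sum over $x\in Q$ is at most $3200\,mS/r+192\,nrS=O(\sqrt{nm})\cdot S$.
\end{proof}

\subsection{Finding the Clusters}

Two inputs in the same optimal cluster are joined by a short route through their center. We do not know this center, but we can compute a substitute for each pair. The dynamic program is of the same kind as in~\cite{BFF19}.

\begin{lemma}\label{lem:pair}
Given series $x$ and $y$, one can compute in polynomial time a route between them and a rational upper bound $\lambda(x,y)$ on its length, such that every series $z$ satisfies
\[
\lambda(x,y)^q\le8^q\big(\dtw(x,z)+\dtw(y,z)\big).
\]
\end{lemma}
\begin{proof}
Let $V$ be the set of points of $x$ and $y$. Let $D$ be the minimum of $\dtw(x,z')+\dtw(y,z')$ over all series $z'$ with points in $V$.

Given any $z$, fix optimal warping paths to $x$ and to $y$. Replace each $z_t$ by the nearest of its partners in these two paths. By the triangle inequality, the distance of each pair at most doubles. So $D\le2^q(\dtw(x,z)+\dtw(y,z))$.

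To compute $D$, use a graph with nodes $(i,j,v)\in[|x|]\times[|y|]\times V$, where $v$ is the current point of $z'$. A walk starts at a node $(1,1,v)$, at cost $\dist(x_1,v)^q+\dist(y_1,v)^q$. From $(i,j,v)$ it may move:
\begin{itemize}
\item to $(i+1,j,v)$ at cost $\dist(x_{i+1},v)^q$, or to $(i,j+1,v)$ at cost $\dist(y_{j+1},v)^q$;
\item to $(i',j',v')$ with $i'\in\{i,i+1\}$ and $j'\in\{j,j+1\}$, at cost $\dist(x_{i'},v')^q+\dist(y_{j'},v')^q$. This move appends the point $v'$ to $z'$.
\end{itemize}
A walk that ends with $i=|x|$ and $j=|y|$ describes a series $z'$ and two warping paths of the same total cost. Every such triple arises from a walk. So a shortest path gives $D$ and a route $x,z',y$ of length at most $2D^{1/q}$. Let $\lambda(x,y)$ be a rational number between $2D^{1/q}$ and $4D^{1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Form the complete graph on $\Po$ with edge lengths $\lambda$, and let $\rho$ be its shortest-path metric. Concatenating the routes along a shortest path gives a route from $x$ to $y$ of length at most $\rho(x,y)$.

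Apply Theorem~\ref{thm:discrete} to $\rho$, with $\Po$ as both the clients and the candidates. Assign each $x$ to its nearest chosen candidate $y(x)$. Then apply Lemma~\ref{lem:patch} to each nonempty cluster, with $H_x=\rho(x,y(x))$, and output the resulting series. Their cost is
\[
O\big(\min\{m,\sqrt{nm}\}\big)\cdot\sum_{x\in\Po}\rho(x,y(x))^q .
\]

Now consider any set $\C$ of at most $k$ series, and let $\Phi$ be its cost. In each nonempty cluster of $\C$, with center $z$, choose the input $y$ that minimizes $\dtw(y,z)$. By Lemma~\ref{lem:pair}, every $x$ in this cluster has $\rho(x,y)^q\le2\cdot8^q\,\dtw(x,z)$. So the discrete instance has a solution of cost at most $2\cdot8^q\,\Phi$. It follows that $\sum_x\rho(x,y(x))^q=O(\Phi)$.
\end{proof}

\section{Inapproximability for Bounded Centers and for the Fr\'echet Distance}\label{sec:variants}

In this section we prove Theorem~\ref{thm:introvar}. A bound on the length of the center can take the place of the guards in Section~\ref{sec:hard}. The combs are then unnecessary, and the gap becomes almost linear.

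\begin{theorem}[Bounded centers]\label{thm:short}
Let $\eps>0$. Given numbers $\beta$ and $\ell$, and a list $\Po$ of $n$ series of maximum length $m$ with values in $\{0,1,2,3\}$, it is \NP-hard to distinguish the following cases.
\begin{itemize}
\item \textbf{\emph{Completeness}}: Some series $z$ with $|z|\le\ell$ has $\sum_{x\in\Po}\dtw(x,z)\le\beta$.
\item \textbf{\emph{Soundness}}: Every real-valued $z$ with $|z|\le\ell$ has $\sum_{x\in\Po}\dtw(x,z)\ge(nm)^{1-\eps}\cdot\beta$.
\end{itemize}
\end{theorem}
\begin{proof}
Take an instance of Theorem~\ref{thm:scs}. In each word, replace every bit $b$ by a run of $M$ copies of $2b$ followed by a run of $M$ copies of $2b+1$. Then $n=h$ and $2M\le m\le2LM$. Let $\ell=2L$ and $\beta=18nL$.

\paragraph{Completeness.}
Take a common supersequence of length $L$, and replace each bit $b$ by the two points $2b,2b+1$. The runs of each input can be paired with points of this series at cost zero. At most $2L$ indices remain, and each costs at most $3^q\le9$.

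\paragraph{Soundness.}
Suppose that $|z|\le2L$ and that $z$ has cost less than $M/4$. Label an index $t$ with $a\in\{0,1,2,3\}$ if $|z_t-a|<\frac12$. Every run is paired with an index that has the value of the run as its label.

Mark an index with the bit $b$ if its label is $2b+1$ and the last earlier index with a label in $\{2b,2b+1\}$ has label $2b$. Each mark accounts for two indices, and no index is counted twice. So there are at most $L$ marks. Each bit $b$ of an input word gives indices $t<t'$ with labels $2b$ and $2b+1$, and the interval $(t,t']$ contains a mark $b$. For successive bits of the word, these intervals are disjoint and in order. Hence the marks spell a common supersequence.

So a no-instance has cost at least $M/4$. The ratio is at least $M/(72nL)\ge nm/(144n^2L^2)$. This is at least $(nm)^{1-\eps}$ for a suitable $M=(2nL)^{O(1/\eps)}$.
\end{proof}

For the Fr\'echet distance we use the gadget of Buchin, Driemel and Struijs~\cite{BDS20}, which builds on~\cite{BDG19}. We include its short analysis. Our contribution is the amplification through Lemma~\ref{lem:pairwise}.

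\begin{theorem}[Discrete Fr\'echet distance]\label{thm:frechet}
Let $\eps\in(0,1)$ and $K\in\mathbb N$ be constants. Given a list $\Po$ of $n$ integer series, it is \NP-hard (under Turing reductions) to distinguish the following cases.
\begin{itemize}
\item \textbf{\emph{Completeness}}: Some series $z$ has $\dF(x,z)\le1$ for all $x\in\Po$.
\item \textbf{\emph{Soundness}}: Every set $\C$ of at most $K$ real-valued series satisfies
\[
\sum_{x\in\Po}\min_{z\in\C}\dF(x,z)^q\ge(2^q-\eps)\cdot n .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Take an instance of Theorem~\ref{thm:scs}, written over the alphabet $\{+1,-1\}$. We construct one list for each $i\in\{0,\dots,L\}$. For a yes-instance, one of these lists satisfies completeness. For a no-instance, all of them satisfy soundness.

\paragraph{Construction.}
Powers denote repetition. Let $B=(1,-1)^L$. The \emph{base series} are the two guards $(-1,(3,-1)^i)$ and $(1,(-3,1)^{L-i})$, and the series $(B,3b_1,B,\dots,3b_j,B)$ for each input word $b_1\cdots b_j$. Denote them by $x^1,\dots,x^{n_0}$. Choose a prime $p\ge8Kn_0/\eps$ with $p=O(Kn_0/\eps)$. For each $(a,b)\in\F_p^2$, the list contains the concatenation of $x^{j_c(a,b)}+10c$ for $c=0,\dots,p-1$.

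\paragraph{Completeness.}
Let $u$ be a common supersequence of length $L$, and let $i$ be its number of letters $+1$. Put $z=(0,2u_1,0,\dots,2u_L,0)$. For the first guard, pair the points $2$ of $z$ with the points $3$, and pair all other points with the points $-1$. The second guard is symmetric.

For the series of a word, pair each point $3b$ with the point $2b$ given by an embedding of the word into $u$. Each copy of $B$ is left with a factor $(0,2v_1,0,\dots,2v_e,0)$ of $z$, where $0\le e\le L$. Pair $2v_t$ with the point $v_t$ in the $t$-th period of $B$. The zeros are at distance $1$ from every point of $B$, so they can be used to complete the path.

Thus $z$ is within distance $1$ of every base series. The concatenation of the translates $z+10c$ is within distance $1$ of every input.

\paragraph{Soundness.}
We first show that, for a no-instance, no series $z$ is at distance less than $2$ from all base series. Suppose that $z$ is such a series. In the first guard, the partners of a point $3$ are larger than $1$, and the partners of a point $-1$ are smaller than $1$. So $z$ has at most $i$ maximal stretches of points larger than $1$. Similarly, it has at most $L-i$ maximal stretches of points smaller than $-1$. The signs of all these stretches form a word of length at most $L$. In the series of an input word, each point $3b$ is paired with a point in a stretch of sign $b$. Two equal consecutive letters $b$ use different stretches, because a point $-b$ lies between them. So the word of signs is a common supersequence, a contradiction.

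Now let $z$ be any series, and let $z^c$ be the subsequence of its points in $(10c-5,10c+5)$. If $z$ is at distance less than $2$ from the input indexed by $(a,b)$, then $z^c$ consists exactly of the partners of its $c$-th piece. Hence $\dF(x^{j_c(a,b)},z^c-10c)<2$ for every $c$. By the previous paragraph and Lemma~\ref{lem:pairwise}, there are at most $2n_0p$ such inputs. So all but a fraction $2Kn_0/p\le\eps/4$ of the inputs are at distance at least $2$ from all the centers.
\end{proof}

\subsection{Approximability}

Both theorems are matched by folklore algorithms. Since $\dF$ satisfies the triangle inequality, trying all $k$-tuples of inputs as centers gives the factors $2$ and $4$ for fixed $k$, as in~\cite{CKL21}. For bounded centers we record the argument.

\begin{fact}
With $k$ and the length bound $\ell$ given in the input, \kmean and \kmed under DTW admit a polynomial-time $O(m)$-approximation.
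\end{fact}
\begin{proof}
For each input $x$, partition its indices into at most $\ell$ intervals so as to minimize the largest distance from a point to the first point of its interval. This can be done by dynamic programming. Let $\widetilde x$ be the series of first points. For any $z$ with $|z|\le\ell$, grouping the indices of $x$ by their first partner in an optimal path for $\dF(x,z)$ shows that $\dF(x,\widetilde x)\le2\dF(x,z)$.

Apply Theorem~\ref{thm:discrete} to $\dF$, with the inputs as clients and the series $\widetilde x$ as candidates. Consider any feasible solution, and a cluster of it with center $z$. If $y$ is the input of this cluster that is nearest to $z$ in $\dF$, then $\dF(x,\widetilde y)\le4\dF(x,z)$ for all $x$ in the cluster. The claim now follows from~\eqref{eq:frechet}, since $|\widetilde y|\le m$.
\end{proof}

\end{document}
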